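# A short proof that robust network optimization under polyhedral demand uncertainty is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minoux proved that testing the robust feasibility of a capacitated network, and expanding its capacities at minimum cost, are strongly NP-hard under polyhedral demand uncertainty. This holds even with one source, one commodity and a knapsack-constrained uncertainty set. We give a short proof of this theorem by a direct reduction from CLIQUE. The network is the input graph with two nodes added. If the graph has a clique of the prescribed size, an explicit cut is overloaded. If it has none, an explicit rule routes every demand vector on paths of at most two arcs. The only result quoted is the NP-completeness of CLIQUE.

*Keywords:* Robust optimization; Network flows; Polyhedral uncertainty; Capacity expansion; Clique

## 1. Introduction

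The capacities of a communication, power or transportation network usually have to be chosen before the demands are known. For a single demand vector, with fractional routing and linear costs, checking the existing capacities and finding a cheapest expansion are both linear programs. In the robust versions of these problems, the network must carry every demand vector in a given polytope, and the routing may depend on the vector.

Minoux [10, Propositions 1 and 2, Corollaries 1 and 2] showed that both robust problems are strongly NP-hard, even for a single source, a single commodity, and uncertainty sets of the type studied by Bertsimas and Sim [3]. His proof has two stages. A reduction in a separate paper [9] leads from MIN-CUT-INTO-BOUNDED-SETS to a maximum flow problem with uncertain capacities. Inspection of that reduction shows that only arcs leaving the source need be uncertain, and a second reduction then turns lost capacity into demand. The purpose of this note is to prove the same statements in one elementary step.

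Several related hardness results are known. For the hose model of uncertainty, coNP-hardness of robust network design is due to Gupta et al. [7] in directed graphs, and to Chekuri et al. [4] in undirected graphs with a single source. Atamtürk and Zhang [2] proved that the separation problem for two-stage robust flows is NP-hard, even on bipartite graphs. Al-Najjar et al. [1] used the PCP theorem to obtain inapproximability for many commodities and general polytopes. Poss et al. [12] classify the complexity of two-stage robust linear programs without network structure.

The shortest route to Minoux's theorem that we can assemble from earlier work uses HALL SET. Given a bipartite graph with sides $A,B$ and an integer $p$, this problem asks for a set $S\subseteq A$ with $|S|\le p$ and fewer than $|S|$ neighbours. Gaspers et al. [5, Lemma 2] reduce $k$-clique to it, using a node for each vertex, a node for each edge, $\binom k2-k-1$ padding nodes and a count of induced edges. (Wood [13] had earlier used CLIQUE for network interdiction.) One then places unit supplies on $B$, and demands in $[0,1]$ with total at most $p$ on $A$. The integrality of this demand polytope and Hall's theorem complete the argument.

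The proof below needs no intermediate problem, edge nodes, padding or count of induced edges. It also needs no existence theorem for flows or matchings, and no description of extreme points, because it writes down a routing for every fractional demand vector. It rests on one observation: under that routing, the vertices with less than one unit of spare supply are pairwise adjacent.

Two of its ingredients have classical antecedents. Joining a source and a sink to all vertices of a graph, with data corrected by the degrees, is the device behind Goldberg's densest subgraph algorithm [6]. Comparing two nonadjacent vertices of a weighted graph in order to arrive at a clique is in the spirit of Motzkin and Straus [11].

Section 2 treats feasibility testing and contains the whole reduction. Section 3 deduces the result for capacity expansion. Section 4 records some further restrictions under which the proof still works. The polynomial special cases found in [10] are independent of the hardness theorem and are not revisited.

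## 2. Complexity of feasibility testing

We keep the problem names of [10]. An instance of R-FCNP-PU (robust feasibility of a capacitated network under polyhedral uncertainty) consists of a directed graph $G=[X,U]$, arc capacities $c$, a list of source–sink pairs and a polytope $\mathcal D$ of demand vectors. The question is whether every $d\in\mathcal D$ can be met by a fractional flow within the capacities. There is a single-commodity version and a multicommodity version.

The subclass R-FSSCNP-KCU (single source, single commodity, knapsack-constrained uncertainty) is defined as follows.

**Given:**

- a capacitated network $[G,c]$ with a source $s$ of unlimited supply;
- for each $j\in T=X\setminus\{s\}$, a nominal demand $\bar d_j\ge0$ and a deviation $\delta_j\ge 0$;
- a budget $\bar\theta$ with $0<\bar\theta<|T|$, which defines

$$
\mathcal D=\Big\{(\bar d_j+\theta_j\delta_j)_{j\in T}\ :\ \theta\in[0,1]^T,\ \sum_{j\in T}\theta_j\le\bar\theta\Big\}.
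$$

**Question:** Does $[G,c]$ admit a feasible flow for every $d\in\mathcal D$?

We reduce from CLIQUE: given a simple undirected graph $H=(V,E)$ with $n$ vertices and an integer $k$ with $2\le k\le n$, does $H$ contain $k$ pairwise adjacent vertices? This problem is NP-complete [8].

Graphs with a $k$-clique will give the answer NO. Thus "NP-hard" is meant, as it is in [10], with respect to Turing reductions. In terms of many-one reductions, we prove that infeasibility is strongly NP-hard, that is, feasibility is strongly coNP-hard.

**Proposition 1.** *R-FSSCNP-KCU is strongly NP-hard.*

**Proof.** Let $(H,k)$ be an instance of CLIQUE, and write $N(v)$ for the set of neighbours of $v$ in $H$ and $\deg v=|N(v)|$. Replace each edge of $H$ by two opposite arcs of capacity $1$. Add nodes $s$ and $t$ and, for each $v\in V$, an arc $(s,v)$ of capacity $k+1$ and an arc $(v,t)$ of capacity $1$. Take the budget $\bar\theta=k$ and the demands

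$$
d_v=(\deg v+2)\,\theta_v\quad(v\in V),\qquad d_t=n-k+1 .
$$

So $\bar d_v=0$, $\delta_v=\deg v+2$ and $\delta_t=0$. The construction takes polynomial time and all data are integers between $0$ and $n+1$. It therefore suffices to show that the answer is NO exactly when $H$ has a $k$-clique.

(a) *Suppose that $K$ is a $k$-clique.* Put $\theta=1$ on $K$ and $\theta=0$ elsewhere, and consider the arcs entering the set $K\cup\{t\}$. Those ending at a given $v\in K$ have total capacity

$$
(k+1)+\big(\deg v-(k-1)\big)=d_v .
$$

Those ending at $t$ have total capacity $n-k=d_t-1$. The demand of $K\cup\{t\}$ thus exceeds its entering capacity by $1$, and the answer is NO.

(b) *Suppose that $H$ has no $k$-clique,* and let $\theta$ be any admissible vector. Serve each $v\in V$ by sending $2\theta_v$ along the arc $(s,v)$ and $\theta_v$ along each path $s\to u\to v$ with $u\in N(v)$. An arc $(u,v)$ inside $V$ then carries $\theta_v\le1$, and the arc $(s,v)$ carries

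$$
\ell_v=2\theta_v+\sum_{u\in N(v)}\theta_u\ \le\ \theta_v+k\ \le\ k+1 .
$$

It remains to serve $t$. If $v$ and $w$ are distinct and nonadjacent, say with $\theta_v\le\theta_w$, then

$$
\ell_v\ \le\ \theta_w+\theta_v+\sum_{u\in N(v)}\theta_u\ \le\ k ,
$$

since no vertex occurs twice in the middle expression. Hence the vertices with $\ell_v>k$ form a clique, and there are at most $k-1$ of them. Choose $n-k+1$ vertices $v$ with $\ell_v\le k$, and send one unit along $s\to v\to t$ for each. All demands are now met within the capacities, so the answer is YES. $\square$

**Corollary 1.** *Both the single-commodity and the multicommodity version of R-FCNP-PU are strongly NP-hard.*

**Proof.** The single-commodity version contains R-FSSCNP-KCU. For the multicommodity version, regard each pair $(s,j)$ in the instance above as a separate commodity. The cut in (a) is still overloaded, and (b) already routes each commodity on its own paths. $\square$

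## 3. Complexity of robust min-cost capacity expansion

In the capacity expansion problem R-CEP-PU, one is also given a unit cost $\gamma_a>0$ for each arc $a\in U$. The task is to minimize $\sum_{a\in U}\gamma_ax_a$ over all $x\ge0$ such that $[G,c+x]$ is feasible for every $d\in\mathcal D$. Its single-source, single-commodity case is R-SSCEP-PU. Restricting this further to knapsack-constrained uncertainty gives R-SSCEP-KCU. As in [10], we pass from feasibility to expansion by asking whether the optimal cost is zero.

**Proposition 2.** *R-SSCEP-KCU is strongly NP-hard, even when all unit costs equal $1$.*

**Proof.** Take the instance of Proposition 1 with $\gamma_a=1$ for every arc. If $H$ has no $k$-clique, then $x=0$ is feasible by (b), and the optimum is $0$. If $K$ is a $k$-clique, then by (a) every feasible $x$ adds a total of at least $1$ to the arcs entering $K\cup\{t\}$, and the optimum is at least $1$. $\square$

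These instances belong to R-SSCEP-PU, and (a) and (b) also hold with separate commodities. This gives:

**Corollary 2.** *R-SSCEP-PU is strongly NP-hard, and so are the single-commodity and multicommodity versions of R-CEP-PU.*

## 4. Hard special cases

The proof of the theorem is complete. We add three variants of the construction. Propositions 1 and 2 remain true for each of them.

*Equal deviations.* In the instances built in [10], one sink has a fixed demand and all uncertain demands share the same deviation. To obtain this form, add $b_v=n-1-\deg v\ge0$ both to $\delta_v$ and to the capacity of $(s,v)$, for each $v\in V$. In (a), demand and entering capacity grow by the same amount. In (b), the extra demand $b_v\theta_v$ uses the extra capacity of $(s,v)$. The uncertainty set becomes

$$
0\le d_v\le n+1\quad(v\in V),\qquad \sum_{v\in V}d_v\le k(n+1),\qquad d_t=n-k+1 .
$$

In particular, Corollaries 1 and 2 hold when $\mathcal D$ must be described in the variables $d$ alone, with polynomially bounded integer coefficients.

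*Positive deviations.* Like the reduction in [10], ours has $\delta_t=0$. If every deviation is required to be positive, set $\delta_t=1$, so that $d_t=n-k+1+\theta_t$. Part (a) is unchanged. In (b) we now have $\sum_{v\in V}\theta_v\le k-\theta_t$, and hence $\ell_v\le k+1-\theta_t$ for all $v\in V$. The extra demand $\theta_t$ can therefore be sent along $s\to v\to t$ through any of the $k-1\ge1$ vertices not already chosen to serve $t$.

*Undirected networks.* Keep the edges of $H$ as undirected links of capacity $1$, and drop the orientation of the arcs at $s$ and $t$. The cut in (a) has the same capacity as before. In (b), the two opposite flows on an edge $uv$ of $H$ cancel to a net flow of $|\theta_u-\theta_v|\le1$.

## 5. Conclusion

Strong NP-hardness of robust feasibility testing and of robust capacity expansion, with one source, one commodity and knapsack-constrained uncertainty, follows from CLIQUE by checking one cut and one routing rule. The proof also shows how little adaptivity is needed for hardness. In the feasible instances of Proposition 1, every uncertain demand is split over its paths in fixed proportions. Only the choice of paths for the one fixed demand depends on the scenario.
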